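# Knots and finite-sample variance ordering of sequential Monte Carlo algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A knot rewrites a Feynman–Kac model so that part of a transition is adapted to a potential function. Bon and Lee proved that knots cannot increase the asymptotic variance of a particle filter. We order the exact variance with finitely many particles. Every model with bounded potentials has an explicit constant $B$ with the following property. For $N\ge 16B$, any of its knot-models run with at least $N+10B$ particles has no greater variance than the original model run with $N$, for the unnormalised estimate of every square-integrable test function. Under mixing conditions, $B$ is bounded uniformly in the horizon. Some additional particles are necessary: we find the exact worst-case variance ratio and show that $10$ cannot be replaced by a number below $1$. They can also be exchanged for a vanishing twist of the knot-model, and then neither bounded potentials nor mixing are needed. As an application, under strong mixing the fully adapted filter estimates the likelihood at least as well as the bootstrap filter of the same size, at all horizons, once $N$ exceeds an explicit threshold.

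*Keywords:* Particle filters, Feynman–Kac models, non-asymptotic variance, intertwining, Rao–Blackwellisation

## 1 Introduction

Sequential Monte Carlo (SMC) methods approximate a sequence of measures by moving, weighting and resampling a population of particles (Gordon et al., 1993; Del Moral, 2004). Their estimates of unnormalised integrals are unbiased, a property on which particle Markov chain Monte Carlo relies (Andrieu et al., 2010). Many Feynman–Kac models represent the same integral, and one would like to know which of two gives the smaller variance.

Most answers concern a fixed horizon $n$ and a number of particles $N$ tending to infinity. Chopin (2004) studies Rao–Blackwellisation in this regime, and Crucinio and Johansen (2023) study marginal particle filters. Johansen and Doucet (2008) show that the fully adapted filter of Pitt and Shephard (1999) can be worse than the bootstrap filter. The work closest to ours is Bon and Lee (2025), who introduce knots as a common extension of adaptation and marginalisation. Their main result, Theorem 4.1, states that knots do not increase the asymptotic variance of any test function, and identifies the reduction.

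For finite $N$, Cérou et al. (2011) expand the second moment exactly in terms of coalescences; see also Lee and Whiteley (2018) and Cérou et al. (2026). Under mixing this yields upper bounds of the form $(1+C/N)^n$. An upper bound for each of two filters does not order them, and any slack in $C$ grows exponentially with $n$. Whiteley and Lee (2014) analyse the growth rate at fixed $N$. They leave undecided, outside degenerate cases, how the rates of auxiliary and bootstrap filters compare.

We extend the theorem of Bon and Lee to finite $N$. Its literal analogue is false, even for a mixing model on two states. We show that the ordering is restored by a number of additional particles that does not depend on $N$, the test function or the knots. Under mixing it does not depend on $n$ either, so the result covers horizons far longer than $N$. Our lower bound on the variance reduction becomes Bon and Lee's formula as $N\to\infty$. We also determine the worst possible effect of knots at each sample size, and prove an ordering with no additional particles for twisted knot-models.

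Section 2 gives the background. Section 3 recalls knots and isolates the property of them that we use. The main result is in Section 4, and its optimality is treated in Section 5. Section 6 concerns twisting and Section 7 gives applications. Proofs are in the appendices.

## 2 Background

### 2.1 Notation

All functions are measurable, and $\|f\|$ is the supremum norm. For a measure $\mu$ and non-negative kernels $K,L$, the expressions $\mu(f)$, $Kf$, $\mu K$ and $KL$ have their usual meanings. For a Markov kernel or probability measure $K$, let $\mathrm{Var}_K(f)=K(f^2)-(Kf)^2$. For $G\ge0$, the twisted kernel is $K^G(x,\mathrm dy)=K(x,\mathrm dy)G(y)/KG(x)$, with $K^G(x,\cdot)=K(x,\cdot)$ where $KG(x)=0$.

### 2.2 Feynman–Kac models and particle filters

A model $\mathcal M=(M_{0:n},G_{0:n})$ consists of a probability measure $M_0$ on $\mathsf X_0$, Markov kernels $M_p$ from $\mathsf X_{p-1}$ to $\mathsf X_p$, and potentials $G_p:\mathsf X_p\to[0,\infty)$. Put
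$$Q_p(x,\mathrm dy)=G_{p-1}(x)M_p(x,\mathrm dy),\qquad Q_{t,p}=Q_{t+1}\cdots Q_p,\qquad \gamma_p=M_0Q_{0,p},$$
with $Q_{p,p}=\mathrm{Id}$. We assume $0<\gamma_p(1)<\infty$ and define
$$\eta_p=\frac{\gamma_p}{\gamma_p(1)},\qquad \bar Q_{t,p}=\frac{\gamma_t(1)}{\gamma_p(1)}Q_{t,p},$$
so that $\eta_t\bar Q_{t,p}=\eta_p$.

Like Bon and Lee, we use multinomial resampling at every step. The filter starts from $\mu_0=M_0$. Given the past, it draws $\zeta_p^1,\dots,\zeta_p^N$ independently from $\mu_p/\mu_p(1)$ and sets
$$\gamma_p^N=\frac{\mu_p(1)}N\sum_{i=1}^N\delta_{\zeta_p^i},\qquad \mu_{p+1}=\gamma_p^NQ_{p+1}.$$
If $\mu_p(1)=0$ then $\gamma_p^N=0$. By induction, both $\mu_p$ and $\gamma_p^N$ have mean $\gamma_p$.

### 2.3 Variance of particle approximations

We study the exact variance
$$V_N(\varphi)=\mathrm{Var}\{\gamma_n^N(\varphi)/\gamma_n(1)\}.$$
Updated measures are included by using the test function $G_n\varphi$. The choice $G_n$ gives the normalising constant, or likelihood. If the potentials are bounded and $\varphi\in L^2(\eta_n)$, then $NV_N(\varphi)$ converges to the asymptotic variance
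$$\sigma^2(\varphi)=\sum_{p=0}^n\mathrm{Var}_{\eta_p}(\bar Q_{p,n}\varphi).$$

## 3 Knots and links between Feynman–Kac models

### 3.1 Knotsets

The following construction is due to Bon and Lee (2025). Quantities belonging to $\mathcal M^*$ carry an asterisk.

**Definition 3.1 (Knot-model).** A knotset for $\mathcal M$ is a choice of factorisations $M_p=R_pK_p$ into Markov kernels for $p<n$, where $R_0$ is a probability measure and each $K_pG_p$ is finite. Put $R_n=M_n$ and $K_n=\mathrm{Id}$. The knot-model $\mathcal M^*$ has
$$M_0^*=R_0,\qquad M_p^*=K_{p-1}^{G_{p-1}}R_p,\qquad G_p^*=K_pG_p.$$
We write $\mathcal M^*\preccurlyeq\mathcal M$ if $\mathcal M^*$ results from finitely many such operations.

### 3.2 Links

Our proofs use only an intertwining relation, of the kind studied for Markov processes by Rogers and Pitman (1981).

**Definition 3.2 (Link).** A model $\mathcal M^*$ is linked to $\mathcal M$ by Markov kernels $L_p$ from $\mathsf X_p^*$ to $\mathsf X_p$ if
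$$M_0^*L_0=M_0,\qquad Q_p^*L_p=L_{p-1}Q_p\quad(1\le p\le n).$$
A number $\theta\in(0,1]$ is a contraction factor of the link if $\mathrm{Var}_\nu(L_pf)\le\theta\,\mathrm{Var}_{\nu L_p}(f)$ for all $p\le n$, probability measures $\nu$ and bounded $f$.

By the law of total variance, $\theta=1$ is always a contraction factor.

**Proposition 3.3 (Knots give links).** *A knot-model is linked to $\mathcal M$ by $L_p=K_p$. This remains true if $M_n=R_nK_n$ is any factorisation. Every $\mathcal M^*\preccurlyeq\mathcal M$ is linked to $\mathcal M$ with $L_n=\mathrm{Id}$.*

A link satisfies $Q_{t,p}^*L_p=L_tQ_{t,p}$ and $\gamma_p^*L_p=\gamma_p$, and also $G_p^*=L_pG_p$ for $p<n$. The filter for $\mathcal M^*$ with $N'$ particles therefore gives the unbiased estimate $\gamma_n^{*N'}(L_n\varphi)$ of $\gamma_n(\varphi)$. Write
$$V_{N'}^*(\varphi)=\mathrm{Var}\{\gamma_n^{*N'}(L_n\varphi)/\gamma_n(1)\},\qquad \Delta_p(\varphi)=\eta_p^*\{\mathrm{Var}_{L_p}(\bar Q_{p,n}\varphi)\}.$$
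In this notation, Theorem 4.1 of Bon and Lee (2025) states that for a knot-model, whenever $\sigma^2(\varphi)<\infty$,
$$\sigma^2(\varphi)-\sigma_*^2(\varphi)=\sum_{p=0}^n\Delta_p(\varphi).\tag{1}$$

## 4 Variance reduction and ordering with finitely many particles

The number of additional particles depends on how quickly the original model forgets its past.

**Definition 4.1 (Memory constant).** For a model with bounded potentials, let
$$\beta=\max_{0\le t\le p\le n}\|\bar Q_{t,p}1\|,\qquad a_{t,p}=\sup\big\{\|\bar Q_{t,p}(h-\eta_p(h))\|:\ h\text{ bounded},\ \eta_p(|h|)\le1\big\}.$$
The memory constant is
$$B=\min_{m\in\{1,2,\dots\}}\Big\{(m-1)\beta^2+\max_{p\le n}\sum_{0\le t\le p-m}a_{t,p}^2\Big\}.$$

The quantity $\beta\ge1$ is familiar from stability theory; see condition (A1) of Andrieu et al. (2018). Some $a_{t,p}$ may be infinite, but the choice $m=n+1$ always gives $B\le n\beta^2<\infty$.

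**Theorem 4.2 (Finite-sample variance reduction with knots).** *Let $\mathcal M$ have bounded potentials and memory constant $B$. Let $\mathcal M^*$ be linked to $\mathcal M$, for instance $\mathcal M^*\preccurlyeq\mathcal M$. Suppose $N\ge16B$ and $\varphi\in L^2(\eta_n)$.*

1. *If $N'\ge N+10B$, then*
$$V_N(\varphi)-V_{N'}^*(\varphi)\ \ge\ \frac1{N'}\sum_{p=0}^n\Big(1-\frac1{N'}\Big)^p\Delta_p(\varphi)\ \ge\ 0.$$
2. *If the link has contraction factor $\theta$, then $V_{N'}^*(\varphi)\le V_N(\varphi)$ for all $N'\ge\theta N+10B$.*

Take $N'=N+\lceil10B\rceil$ in Part 1, multiply by $N$ and let $N\to\infty$. The two sides of the first inequality converge to the two sides of (1), so the bound is asymptotically exact. For $N'\ge2$ the ordering is strict whenever the asymptotic ordering is strict. Part 2 shows that when $\theta<1$ and $N$ is large enough, the linked model needs fewer particles than the original.

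Identity (1) comes from Jensen's inequality. For finite $N$, the variance also contains products $\mu_p(1)\mu_p(f^2)$, which are not convex in $\mu_p$. We prove the ordering for all test functions together, by induction on time. The induction hypothesis, applied to the images of $f^2\pm1$, controls these products up to a relative error of order $B/N$. The additional particles absorb this error at each step, so it does not accumulate.

The next result bounds $B$ independently of the horizon. For positive potentials, let $P_{t,p}(x,\cdot)=Q_{t,p}(x,\cdot)/Q_{t,p}1(x)$.

**Proposition 4.3 (Memory constant under mixing).** *Let $\kappa,c\ge1$ and $m\ge1$. Suppose $0<G_p\le\kappa\,\eta_p(G_p)$ for all $p$, and*
$$P_{t,t+m}(x,\cdot)\le c\,P_{t,t+m}(x',\cdot)\qquad\text{for all }x,x'\text{ and }t\le n-m.$$
*Then $B\le2mc^6\kappa^{2m}$.*

Under these conditions, one pair $(N,N')$ works for all horizons. In particular, the exponential growth rates of the second moments are ordered as $n\to\infty$.

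## 5 Optimality of the number of additional particles

The ordering can fail with $N'=N$, however large $N$ is.

**Example 5.1 (A knot that increases the variance for every $N$).** Consider the binary model of Johansen and Doucet (2008), with $n=1$ and parameters $0<s<r<1/2$. Here $M_0$ is uniform on $\{0,1\}$, $G_0=(1-r,r)$, and $M_1$ switches state with probability $s$. Use the adapted knot $R_0=\delta_0$, $K_0(0,\cdot)=M_0$, and let $\varphi$ solve $M_1\varphi=1/G_0$. With $\omega(x)=x(1-x)/(1-2x)^2$,
$$V_N^*(\varphi)-V_N(\varphi)=\frac{\omega(r)-\omega(s)}{N^2\,\omega(r)^2}>0\qquad\text{for all }N\ge1.$$

Without mixing the loss can be much greater, and its largest value can be found exactly.

**Theorem 5.2 (Worst-case variance ratio).** *Fix $n\ge1$, $N\ge2$, $N'\ge1$ and $\beta_0>1$. Consider all models with horizon $n$ and $\beta\le\beta_0$, all models linked to them, and all $\varphi\in L^2(\eta_n)$. The smallest $C$ for which $V_{N'}^*(\varphi)\le C\,V_N(\varphi)$ always holds is*
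$$C=\frac N{N'}\left(\frac{1+(\beta_0-1)/N'}{1-1/N}\right)^n.$$
*The constant is unchanged if we allow only three-state models, a single knotset and the test function $G_n$.*

With equal sample sizes, $C=\{1+\beta_0/(N-1)\}^n$. Letting $\beta_0\to\infty$ shows that no choice of $N'$ depending only on $N$ and $n$ works for all models.

**Corollary 5.3 (Optimality up to a constant).** *In Theorem 4.2, $10B$ cannot be replaced by $\lambda B$ for any $\lambda<1$, even if $16$ is replaced by a larger constant.*

## 6 Twisting knot-models

We can keep the sample size fixed if we make a small change to the linked model. We use twisting in the sense of Guarniero et al. (2017).

**Definition 6.1 (Twisted filter).** Let $\psi_p:\mathsf X_p^*\to(0,\infty)$ satisfy $\eta_p^*(\psi_p)=1$. Start from $\mu_0^\psi=M_0^*$. Given the past, draw $\zeta_p^1,\dots,\zeta_p^N$ independently from $\mu_p^\psi(\mathrm dy)\psi_p(y)/\mu_p^\psi(\psi_p)$ and set
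$$\gamma_p^\psi=\frac{\mu_p^\psi(\psi_p)}N\sum_{i=1}^N\frac{\delta_{\zeta_p^i}}{\psi_p(\zeta_p^i)},\qquad\mu_{p+1}^\psi=\gamma_p^\psi Q_{p+1}^*,$$
with $\gamma_p^\psi=0$ if $\mu_p^\psi=0$. Write $V_N^\psi(\varphi)=\mathrm{Var}\{\gamma_n^\psi(L_n\varphi)/\gamma_n(1)\}$.

Both $\mu_p^\psi$ and $\gamma_p^\psi$ have mean $\gamma_p^*$. The choice $\psi_p=1$ gives the ordinary filter for $\mathcal M^*$.

**Theorem 6.2 (Variance ordering with equal sample sizes).** *Let $\mathcal M^*$ be linked to $\mathcal M$ and let $N\ge2$. Suppose $\tau_p=\mathrm{Var}\{\gamma_p^N(1)/\gamma_p(1)\}$ is finite for $p\le n$. Then there are functions $\psi_{0:n}$, depending on $N$ but not on the test function, with the following properties.*

1. *$V_N^\psi(\varphi)\le V_N(\varphi)$ for every $\varphi\in L^1(\eta_n)$.*
2. *$\eta_p^*\{(\psi_p-1)^2\}\le(1-1/N)^{-p}\tau_p$, which is $O(1/N)$ for fixed $p$.*
3. *If $V_N(\varphi)<\infty$, then $\liminf_{N\to\infty}N\{V_N(\varphi)-V_N^\psi(\varphi)\}\ge\sum_p\Delta_p(\varphi)$.*

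*The finiteness conditions hold for all $N\ge2$ if they hold for one such $N$.*

A twist is usually chosen from future potentials to suit one test function. Here $\psi_p$ is built from the models up to time $p$ and serves all test functions. It tends to $1$, and the whole reduction in (1) is retained.

## 7 Applications and examples

### 7.1 Particle filters with full adaptation

Take $R_p=\mathrm{Id}$ and $K_p=M_p$ for $1\le p\le n$, with $R_0=\delta_0$ and $K_0(0,\cdot)=M_0$. The resulting filter weights with $M_pG_p$ and moves with $M_p^{G_p}$. Hence $Z_{\mathrm F}^N=\gamma_n^{*N}(K_nG_n)$ is the likelihood estimate of the fully adapted filter. The bootstrap estimate is $Z^N=\gamma_n^N(G_n)$.

**Corollary 7.1 (Full adaptation at every horizon).** *Suppose $0<G_p\le\kappa\,\eta_p(G_p)$ and $M_p(x,\cdot)\le cM_p(x',\cdot)$ for all $p,x,x'$, where $c>1$. If $N\ge32c^7\kappa^2$, then $\mathrm{Var}(Z_{\mathrm F}^N)\le\mathrm{Var}(Z^N)$ for every $n$.*

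This decides the comparison of growth rates raised by Whiteley and Lee (2014), for full adaptation and $N$ above the stated threshold.

### 7.2 State-space models with Student noise

Proposition 4.3 requires neither a compact state space nor potentials bounded away from zero. It covers the class of models used for the experiments in Section 7.3 of Bon and Lee (2025).

**Example 7.2 (Non-linear Student model).** On $\mathbb R^d$, let $X_0$ have a Student distribution and let $X_p=f_p(X_{p-1})+W_p$. The $W_p$ are independent centred Student vectors with a fixed positive definite scale matrix and $\nu$ degrees of freedom. Let $G_p(x)$ be the $\mathcal N(x,\Sigma')$ density at the observation $y_p$. If $|f_p(x)|\le C(1+|x|)$ for all $p$ and the observations are bounded, then $B$ is bounded uniformly in $n$.

## 8 Discussion

The knot ordering holds for exact variances once a fixed number of particles is added, and under mixing that number is independent of the horizon. Theorem 5.2 shows that some dependence on the model is unavoidable.

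Our results concern unnormalised estimates and multinomial resampling at every step. They do not order the finite-sample errors of self-normalised estimates, and they count particles rather than computing time. The constants in Proposition 4.3 are not optimised. The twist in Theorem 6.2 is built from second moments of the two filters, and we do not give a practical way to compute it. Estimators of such moments (Lee and Whiteley, 2018; Cérou et al., 2026) may help to approximate it.

## A Proof of main results

Put $\epsilon=1/N$ and $\epsilon'=1/N'$. For the filter of $\mathcal M$ with $N$ particles, define
$$S_p(g,h)=\mathbb E\{\mu_p(g)\mu_p(h)\},\qquad\rho_p(h)=S_p(1,h),\qquad z_p=\rho_p(1),$$
$$D_p(f)=S_p(1,f^2)-S_p(f,f)=\mathbb E\{\mu_p(1)^2\,\mathrm{Var}_{\mu_p/\mu_p(1)}(f)\}.$$
The last integrand is zero when $\mu_p=0$. The measure $\rho_p$ is absolutely continuous with respect to $\eta_p$, and $0\le D_p(f)\le z_p\|f\|^2$. Starred versions refer to $\mathcal M^*$ with $N'$ particles. Formulae (B1)–(B6) are proved in Proposition B.1.

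Dividing $G_p$ and $G_p^*$ by $\eta_p(G_p)$ for $p<n$ preserves the link and all the quantities we compare. Except in the explicit counterexamples, we therefore assume $\gamma_p=\eta_p$ and $Q_{t,p}=\bar Q_{t,p}$. We write $b_{t,p}=Q_{t,p}1$.

### Proposition 3.3

*Proof.* We have $M_0^*K_0=M_0$. Since $KG\cdot K^Gh=K(Gh)$,
$$Q_p^*K_ph=K_{p-1}(G_{p-1}\cdot R_pK_ph)=K_{p-1}Q_ph.$$
If $\mathcal M^{**}$ is linked to $\mathcal M^*$ by $L_p'$, and $\mathcal M^*$ to $\mathcal M$ by $L_p$, then $L_p'L_p$ links $\mathcal M^{**}$ to $\mathcal M$. This gives the last claim. ∎

### Theorem 4.2

*Proof.* The total masses of both filters are bounded by constants. By Cauchy–Schwarz, $V_N$, $V_{N'}^*$ and $\Delta_p$ are therefore continuous quadratic forms on $L^2(\eta_n)$. It suffices to treat bounded $\varphi$, and all functions in this proof are bounded.

Choose a minimising $m$ in Definition 4.1 and write $B=(m-1)\beta^2+A$. Let $\theta$ be a contraction factor with $N'\ge\theta N+10B$; for Part 1 take $\theta=1$. Then
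$$\epsilon B\le\tfrac1{16},\qquad\epsilon'(m-1)\beta\le\tfrac1{10}.$$
Define $\bar z_p=\max_{t\le p}z_t$ and
$$\tilde S_p(g,h)=S_p^*(L_pg,L_ph),\qquad\tilde D_p(f)=\tilde S_p(1,f^2)-\tilde S_p(f,f).$$
The definitions give
$$D_p^*(L_pf)=\tilde D_p(f)-\rho_p^*\{\mathrm{Var}_{L_p}(f)\},\qquad D_p^*(L_pf)\le\theta\tilde D_p(f),\tag{2}$$
where the inequality uses the contraction factor with $\nu=\mu_p^*/\mu_p^*(1)$.

We prove two statements by induction on $p$:

- (I) $\theta\epsilon'\tilde D_p(f)\le\epsilon D_p(f)$ for all $f$;
- (II) $\tilde S_p(1,h)\le2\bar z_p\,\eta_p(h)$ for all $h\ge0$.

Fix $p\ge0$ and assume both at all earlier times. Write $\bar z=\bar z_p$ and $q=\max(p-m+1,0)$, and set
$$T(g,h)=S_q(Q_{q,p}g,Q_{q,p}h),\qquad\tilde T(g,h)=\tilde S_q(Q_{q,p}g,Q_{q,p}h).$$

*Step 1: comparison of the two forms.* By (B3) and the link,
$$T(g,g)=\eta_p(g)^2+\epsilon\sum_{t<q}D_t(Q_{t,p}g),\qquad\tilde T(g,g)=\eta_p(g)^2+\epsilon'\sum_{t<q}D_t^*(L_tQ_{t,p}g).$$
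Thus (2) and (I) at earlier times give
$$0\le\tilde T(g,g)\le T(g,g).\tag{3}$$
Each $t$ in these sums satisfies $t\le p-m$. The definition of $a_{t,p}$ therefore gives
$$T(h-\eta_p(h),\,h-\eta_p(h))\le\epsilon A\bar z\le\bar z/16\qquad\text{if }\eta_p(|h|)\le1.\tag{4}$$

*Step 2: the total mass.* We claim that
$$\bar z/2\le T(1,1)\le\bar z.\tag{5}$$
For $t\le p$, let $w_t=S_t(b_{t,p},b_{t,p})$. Then $w_q=T(1,1)$ and $w_p=z_p$. By (B3), for $t<p$,
$$0\le w_{t+1}-w_t=\epsilon D_t(b_{t,p})\le\epsilon\beta^2\bar z.$$
This proves the upper bound in (5), and also $w_q\ge w_p-\bar z/16$.

Choose $s\le p$ with $z_s=\bar z$ and put $g=b_{s,p}-1$. Since $\eta_s(b_{s,p})=1$, we have $\eta_s(g)=0$ and $\|Q_{t,s}g\|\le a_{t,s}$ for $t<s$. Also $\|Q_{t,s}g\|=\|b_{t,p}-b_{t,s}\|\le\beta$. Hence (B3) gives
$$S_s(g,g)\le\epsilon\bar z\{A+(m-1)\beta^2\}\le\bar z/16.$$
By the triangle inequality, $\sqrt{w_s}\ge\sqrt{z_s}-\sqrt{S_s(g,g)}\ge\frac34\sqrt{\bar z}$. As $w_p\ge w_s$, we obtain $w_q\ge\frac9{16}\bar z-\frac1{16}\bar z$, which proves (5).

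*Step 3: the mixed term.* Let $h\ge0$ with $\eta_p(h)=1$. Cauchy–Schwarz and (4) give
$$|T(1,h)-T(1,1)|\le\tfrac14\sqrt{\bar z\,T(1,1)}.$$
On $[1/2,1]$, the function $x-\sqrt x/4$ is increasing and exceeds $5/16$. Hence by (5),
$$\tfrac5{16}\bar z\le T(1,h)\le\tfrac54\bar z.\tag{6}$$
Let $H=T-\tilde T$. By (3), $0\le H(g,g)\le T(g,g)$ for all $g$. Polarisation and (4) then yield
$$4H(1,h)=H(h+1,h+1)-H(h-1,h-1)\ge-\epsilon A\bar z.\tag{7}$$

*Step 4: proof of (II).* For the same $h$, apply (B2) to $\mathcal M^*$ and bound the powers of $1-\epsilon'$ by one:
$$\tilde S_p(1,h)\le\tilde T(1,h)+\epsilon'\sum_{t=q}^{p-1}\rho_t^*(L_tb_{t,p}\cdot L_tQ_{t,p}h).$$
By (II) at time $t$, each summand is at most $\beta\tilde S_t(1,Q_{t,p}h)\le2\beta\bar z$. With (7), this gives
$$\tilde S_p(1,h)\le T(1,h)+\bar z\{\epsilon A/4+2\epsilon'(m-1)\beta\}.\tag{8}$$
By (6), the right side is at most $(\frac54+\frac1{64}+\frac15)\bar z\le2\bar z$. Scaling proves (II) when $\eta_p(h)>0$. If $\eta_p(h)=0$, then $\mu_p^*L_ph=0$ almost surely and (II) is immediate.

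*Step 5: proof of (I).* Both sides of (I) are quadratic in $f$ and unchanged by adding a constant. They vanish when $f$ is $\eta_p$-almost everywhere constant. We may thus assume $\eta_p(f)=0$ and $\eta_p(f^2)=1$, so that $\eta_p(|f|)\le1$.

Put $U=T(1,f^2)-T(f,f)$. By (4), $T(f,f)\le\epsilon A\bar z\le\bar z/16$, and then (6) gives $U\ge\bar z/4$. Using (8) with $h=f^2$,
$$\tilde D_p(f)\le U+\bar z\{\tfrac54\epsilon A+2\epsilon'(m-1)\beta\}\le U\{1+5\epsilon A+8\epsilon'(m-1)\beta\}.$$
Since $\theta\le1$ and $\theta N\le N'$, it follows that
$$\theta N\tilde D_p(f)\le U\{\theta N+5A+8(m-1)\beta\}.\tag{9}$$
By (B5) and Bernoulli's inequality, $D_p(f)\ge\{1-\epsilon(m-1)\}U$. As $\epsilon(m-1)\le1/16$,
$$N'D_p(f)\ge U(\theta N+10B)\{1-\epsilon(m-1)\}\ge U\{\theta N-(m-1)+9B\}.\tag{10}$$
Because $\beta\ge1$, we have $9B\ge5A+8(m-1)\beta+(m-1)$. Thus (9) and (10) prove (I), and the induction is complete.

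*Conclusion.* Let $f_p=Q_{p,n}\varphi$. By (B4),
$$V_N(\varphi)=\epsilon\sum_{p=0}^nD_p(f_p),\qquad V_{N'}^*(\varphi)=\epsilon'\sum_{p=0}^nD_p^*(L_pf_p).$$
Part 2 follows from (I) and the inequality in (2). With $\theta=1$, (I) and the identity in (2) give
$$V_N(\varphi)-V_{N'}^*(\varphi)\ge\epsilon'\sum_{p=0}^n\rho_p^*\{\mathrm{Var}_{L_p}(f_p)\}.$$
Part 1 follows because $\rho_p^*\ge(1-\epsilon')^p\eta_p^*$ by (B6). ∎

### Proposition 4.3

*Proof.* We use the usual contraction argument for Feynman–Kac semigroups (Del Moral, 2004, Chapter 4). After normalisation, $G_p\le\kappa$ for $p<n$. The identity $\eta_p(h)=\eta_t(b_{t,p}\cdot P_{t,p}h)$ shows that $\eta_p$ is a mixture of the measures $P_{t,p}(x,\cdot)$. In particular, $P_{t,t+m}(x,\cdot)\le c\,\eta_{t+m}$.

If $p-t\le m$ then $b_{t,p}\le\kappa^m$. Otherwise, $b_{t,p}=b_{t,t+m}\cdot P_{t,t+m}b_{t+m,p}\le c\kappa^m$. Thus $\beta\le c\kappa^m$.

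Let $\eta_p(|h|)\le1$. The measures $P_{p-m,p}(x,\cdot)$ have $\eta_p$-densities in $[0,c]$, so the oscillation of $P_{p-m,p}h$ is at most $c$. For $t\le s\le p$ we have $P_{t,p}=(P_{t,s})^{b_{s,p}}P_{s,p}$. The first factor is Markov and cannot increase oscillation. When $s=t+m$, any two of its rows are within a factor $c^2$, so it multiplies oscillation by at most $1-c^{-2}$. Since $\eta_p(h)$ is an average of $P_{t,p}h$,
$$a_{t,p}\le\beta c\,(1-c^{-2})^{\lfloor(p-t)/m\rfloor-1}\qquad(t\le p-m).$$
Hence $\sum_{t\le p-m}a_{t,p}^2\le m\beta^2c^4$, and $B\le2m\beta^2c^4\le2mc^6\kappa^{2m}$. ∎

### Example 5.1

*Proof.* In the knot-model, $\mu_1^*=\gamma_1$. In the original model, $\mu_1(\varphi)=1=\gamma_1(\varphi)$ always. Since $\gamma_1(1)=1/2$, (B1) gives
$$V_N(\varphi)-V_N^*(\varphi)=4\epsilon\,\mathrm{Cov}\{\mu_1(1),\mu_1(\varphi^2)\}=4\epsilon^2\,\mathrm{Cov}_{M_0}\{G_0,\ G_0\cdot M_1(\varphi^2)\}.$$
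Now $M_1(\varphi^2)=G_0^{-2}+v$, where
$$v=s(1-s)\{\varphi(1)-\varphi(0)\}^2=\omega(s)\frac{(1-2r)^2}{r^2(1-r)^2}.$$
Direct calculation gives $4\,\mathrm{Cov}_{M_0}(G_0,1/G_0)=-1/\omega(r)$ and $4v\,\mathrm{Var}_{M_0}(G_0)=\omega(s)/\omega(r)^2$. This proves the formula. The difference is positive because $\omega$ is strictly increasing on $(0,1/2)$. ∎

### Theorem 5.2

*Proof.* We use the geometric-sum identity
$$(1-\epsilon)^p+\epsilon\ell\sum_{t<p}(1-\epsilon)^{p-1-t}(1-\epsilon+\epsilon\ell)^t=(1-\epsilon+\epsilon\ell)^p.\tag{11}$$

*Upper bound.* Put $\Lambda=1-\epsilon'+\epsilon'\beta_0$. We have $Q_{t,p}^*1=L_tb_{t,p}\le\beta_0$. Apply (B2) with $q=0$ and $g=1$. Induction and (11) give $\rho_p^*\le\Lambda^p\eta_p^*$, a geometric bound of the type in Cérou et al. (2011). Hence
$$D_p^*(L_pf)\le\rho_p^*L_p\{(f-\eta_p(f))^2\}\le\Lambda^p\,\mathrm{Var}_{\eta_p}(f)\le\Big(\frac\Lambda{1-\epsilon}\Big)^nD_p(f),$$
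where the last step uses (B6). Summing with (B4) proves $V_{N'}^*\le CV_N$.

*Lower bound.* Fix $1<b<\beta_0$ and a small $s>0$. Use states $\{0,1,2\}$ and intermediate states $\{0,1\}$. For $p<n$, set $M_p=R_pK$ and $G_p=(1,b,s)$, where
$$K(0,\cdot)=\delta_0,\qquad K(1,\cdot)=(1-s)\delta_1+s\delta_2,\qquad R_0=(1-s)\delta_0+s\delta_1,$$
$$R_p(0,\cdot)=R_p(1,\cdot)=\delta_0,\qquad R_p(2,\cdot)=\delta_1\qquad(1\le p<n).$$
Let $M_n=\mathrm{Id}$ and $\varphi=G_n=1_{\{2\}}$, and let $\mathcal M^*$ be the knot-model. We leave these potentials unnormalised. As $s\downarrow0$, for $t<p$,
$$\gamma_p(1)\to1,\qquad Q_{t,p}1\to(1,b,0),\qquad(Q_{t,p}^*1)(1)\to b.$$
Thus $\beta\le\beta_0$ for small $s$. Also $\gamma_n(\varphi)=s^{2n+1}$.

In $\mathcal M$, for $p<n$, the function $f_p=Q_{p,n}\varphi$ is supported on the single point $x_p=2$ and satisfies $\|f_p\|\le s$. Put $r_p=\rho_p(f_p)/\gamma_n(\varphi)$ for $p\le n$. By (B2),
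$$r_p=(1-\epsilon)^p\gamma_p(1)+\epsilon\sum_{t<p}(1-\epsilon)^{p-1-t}(Q_{t,p}1)(x_t)\,r_t.$$
Here $(Q_{t,p}1)(x_t)\to\ell=0$, so $r_p\to(1-\epsilon+\epsilon\ell)^p$ by (11).

For $p<n$ we have $D_p(f_p)\le s\,r_p\gamma_n(\varphi)=o(\gamma_n(\varphi))$. By (B3), $S_n(\varphi,\varphi)=o(\gamma_n(\varphi))$ as well. Since $\varphi^2=\varphi$, (B4) gives
$$V_N(\varphi)/\gamma_n(\varphi)\to\epsilon(1-\epsilon)^n.$$
The same argument applies to $\mathcal M^*$, with $f_p^*=Kf_p$ and $x_p=1$ for $p<n$, and with $\ell=b$. It gives
$$V_{N'}^*(\varphi)/\gamma_n(\varphi)\to\epsilon'(1-\epsilon'+\epsilon'b)^n.$$
Divide the two limits and let $b\uparrow\beta_0$. ∎

### Corollary 5.3

*Proof.* We may assume $0<\lambda<1$. Choose $\beta_0\in(1,1/\lambda)$. For large $n$ there is an integer $k$ with $\lambda n\beta_0^2\le k<n\beta_0$. Fix such $n$ and $k$. With $N'=N+k$, the constant in Theorem 5.2 is
$$C=1+(n\beta_0-k)/N+O(N^{-2}),$$
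which exceeds one for all large $N$. For each such $N$ the ordering fails for some model with $\beta\le\beta_0$. That model has $B\le n\beta_0^2$, so $N'\ge N+\lambda B$. ∎

### Theorem 6.2

*Proof.* By (B2) with $q=0$, $g=1$, and induction,
$$\rho_p=\sum_{j=0}^p\epsilon^j(1-\epsilon)^{p-j}\Gamma_{p,j},$$
where the non-negative measures $\Gamma_{p,j}$ do not depend on $N$ and $\Gamma_{p,0}=\eta_p$. We have $\tau_p=\rho_p(1)-1$. By (B1), $V_N(\varphi)<\infty$ exactly when $\varphi\in L^2(\rho_n)$. This proves the claim about finiteness and shows that $\tau_p=O(1/N)$. It also lets us restrict attention to $\varphi\in L^2(\rho_n)$.

Conditional independence in the twisted filter gives
$$\mathbb E\{\gamma_p^\psi(g)\gamma_p^\psi(h)\}=(1-\epsilon)\,\mathbb E\{\mu_p^\psi(g)\mu_p^\psi(h)\}+\epsilon\,\mathbb E\{\mu_p^\psi(\psi_p)\,\mu_p^\psi(gh/\psi_p)\},\tag{12}$$
for $g,h\ge0$ or for $g=h\in L^1(\eta_p^*)$. Dropping the last term at times before $p$ shows that, for any $\psi_{0:p-1}$,
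$$\mathbb E\{\mu_p^\psi(g)\mu_p^\psi(h)\}\ge(1-\epsilon)^p\eta_p^*(g)\,\eta_p^*(h)\qquad(g,h\ge0).\tag{13}$$

We construct $\psi_p$ recursively so that
$$d_p(g):=\mathbb E\{\gamma_p^N(g)^2\}-\mathbb E\{\gamma_p^\psi(L_pg)^2\}\ge0\qquad\text{for all }g\in L^2(\rho_p).$$
Suppose this has been done before time $p$. The random measure $\xi=\mu_p^\psi L_p$ has mean $\eta_p$. For $g\in L^2(\rho_p)$, the link gives
$$S_p(g,g)-\mathbb E\{\xi(g)^2\}=d_{p-1}(Q_pg)\ge0,$$
where the middle expression is read as zero when $p=0$. With $\alpha=(1-\epsilon)^p$, (B6) implies $\rho_p\ge\alpha\eta_p$ and
$$\mathbb E\{\xi(g)^2\}\le\rho_p(g^2)-\alpha\,\mathrm{Var}_{\eta_p}(g).$$
Proposition B.2 now supplies $u_p\ge0$ with $\eta_p(u_p)=1$ and $\mathrm{Var}_{\eta_p}(u_p)\le\tau_p/\alpha$, such that
$$\mathbb E\{\xi(u_p)\xi(h)\}\le\rho_p(u_ph)\qquad(h\ge0).\tag{14}$$

Taking $h=1_{\{u_p=0\}}$ and using (13) shows that $u_p>0$ almost everywhere under $\eta_p$. Modify $u_p$ on a null set so that it is positive everywhere. Put $\psi_p=L_pu_p$, redefined as $1$ on the $\eta_p^*$-null set where it is infinite. Then $\eta_p^*(\psi_p)=1$, and Jensen's inequality proves Part 2.

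For $g\in L^2(\rho_p)$, define
$$J_p(g)(y)=\int L_p(y,\mathrm dx)\,u_p(x)\Big\{\frac{g(x)}{u_p(x)}-\frac{L_pg(y)}{\psi_p(y)}\Big\}^2.$$
Expanding the square gives $(L_pg)^2/\psi_p+J_p(g)=L_p(g^2/u_p)$ almost everywhere. Apply (14) with $h=g^2/u_p$, and apply (13) to the term containing $J_p(g)$. This yields
$$\mathbb E\big\{\mu_p^\psi(\psi_p)\,\mu_p^\psi\big((L_pg)^2/\psi_p\big)\big\}+\alpha\,\eta_p^*(J_p(g))\le\rho_p(g^2).$$
Subtracting (12), evaluated at $L_pg$, from (B1) gives
$$d_p(g)\ge(1-\epsilon)\,d_{p-1}(Q_pg)+\epsilon(1-\epsilon)^p\eta_p^*(J_p(g))\ge0.$$
This completes the construction. Both estimators are unbiased, so iterating gives
$$V_N(\varphi)-V_N^\psi(\varphi)=d_n(\varphi)\ge\epsilon(1-\epsilon)^n\sum_{p=0}^n\eta_p^*\{J_p(Q_{p,n}\varphi)\},\tag{15}$$
which proves Part 1.

As $N\to\infty$, $u_p\to1$ in $L^2(\eta_p)$ and $\psi_p\to1$ in $L^2(\eta_p^*)$. The non-negative integrand defining $J_p(g)$ therefore converges to $\{g(x)-L_pg(y)\}^2$ in probability under $\eta_p^*(\mathrm dy)L_p(y,\mathrm dx)$. Fatou's lemma and (15) prove Part 3. ∎

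### Corollary 7.1

*Proof.* Since $P_{p-1,p}=M_p$, Proposition 4.3 with $m=1$ gives $B\le2c^6\kappa^2$. The link is $L_p=M_p$ for $p\ge1$, and $\mathsf X_0^*$ is a single point.

For any probability measure $\nu$ we have $M_p(x,\cdot)\ge\nu M_p/c$. Hence $\mathrm{Var}_{M_p}(f)(x)\ge\mathrm{Var}_{\nu M_p}(f)/c$. By the law of total variance, $\theta=1-1/c$ is a contraction factor. The hypothesis gives $N\ge16cB$, so $N\ge16B$ and $N\ge\theta N+10B$. Apply Part 2 of Theorem 4.2 with $N'=N$ and $\varphi=G_n$. ∎

### Example 7.2

*Proof.* The noise density $k$ is symmetric and is bounded above and below by positive multiples of $(1+|z|)^{-(\nu+d)}$. Therefore
$$k(z)/w(a)\le k(z-a)\le w(a)k(z),\qquad w(a)=C_1(1+|a|)^{\nu+d},$$
for some constant $C_1$. With $a=f_{p+1}(x)$, the density of $P_{p,p+2}(x,\cdot)$ at $z$ is
$$\frac{\int k(a-u)\,G_{p+1}(u)\,k(z-f_{p+2}(u))\,\mathrm du}{\int k(a-u)\,G_{p+1}(u)\,\mathrm du}.$$
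Put $w_p=w\circ f_{p+2}$. After $k(a)$ cancels, the ratio of this density to $k(z)$ lies between
$$\frac{\int G_{p+1}/(w\,w_p)}{\int G_{p+1}\,w}\qquad\text{and}\qquad\frac{\int G_{p+1}\,w\,w_p}{\int G_{p+1}/w}.$$
The functions $w$ and $w_p$ grow at most polynomially, uniformly in $p$, and $G_{p+1}$ is Gaussian with bounded centre. Both bounds thus lie in $[1/C_2,C_2]$ for a constant $C_2$ independent of $p$. The mixing condition holds with $m=2$ and $c=C_2^2$.

It follows also that $\eta_p(G_p)\ge C_2^{-1}\int kG_p$ for $p\ge2$. As $\eta_0(G_0)$ and $\eta_1(G_1)$ are positive, $\inf_p\eta_p(G_p)>0$. The potentials are uniformly bounded, so Proposition 4.3 applies. ∎

## B Supporting results

The identities in the next result are standard. They are forms of the coalescence expansion of Cérou et al. (2011) and the martingale decomposition of Del Moral (2004).

**Proposition B.1 (Second moments).** *Suppose all $z_p$ are finite, and let $0\le q\le p\le n$. Then $Q_{q,p}$ maps $L^2(\rho_p)$ into $L^2(\rho_q)$, and for $f,g,h\in L^2(\rho_p)$,*
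$$\mathbb E\{\gamma_p^N(g)\gamma_p^N(h)\}=(1-\epsilon)S_p(g,h)+\epsilon\rho_p(gh),\tag{B1}$$
$$S_p(g,h)=(1-\epsilon)^{p-q}S_q(Q_{q,p}g,Q_{q,p}h)+\epsilon\sum_{t=q}^{p-1}(1-\epsilon)^{p-1-t}\rho_t(Q_{t,p}g\cdot Q_{t,p}h),\tag{B2}$$
$$S_p(g,g)=S_q(Q_{q,p}g,Q_{q,p}g)+\epsilon\sum_{t=q}^{p-1}D_t(Q_{t,p}g),\tag{B3}$$
$$\mathrm{Var}\{\gamma_p^N(g)\}=\epsilon\sum_{t=0}^pD_t(Q_{t,p}g),\tag{B4}$$
$$D_p(f)\ge(1-\epsilon)^{p-q}\big\{S_q(Q_{q,p}1,Q_{q,p}(f^2))-S_q(Q_{q,p}f,Q_{q,p}f)\big\}.\tag{B5}$$
*If $\gamma_p=\eta_p$, then*
$$\rho_p\ge(1-\epsilon)^p\eta_p,\qquad D_p(f)\ge(1-\epsilon)^p\,\mathrm{Var}_{\eta_p}(f).\tag{B6}$$
*Without any finiteness assumption, (B1) and (B2) hold in $[0,\infty]$ for $g,h\ge0$, and (B1) holds for $g=h\in L^1(\eta_p)$.*

*Proof.* Condition on the past and separate the $N$ diagonal terms of $\gamma_p^N(g)\gamma_p^N(h)$ from the $N(N-1)$ others. This proves (B1). Since $\mu_p=\gamma_{p-1}^NQ_p$, for non-negative functions
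$$S_p(g,h)=(1-\epsilon)S_{p-1}(Q_pg,Q_ph)+\epsilon\rho_{p-1}(Q_pg\cdot Q_ph).$$
In particular, $\epsilon\rho_{p-1}\{(Q_p|g|)^2\}\le S_p(|g|,|g|)\le\rho_p(g^2)$. This proves the mapping property, and the recursion extends to $L^2(\rho_p)$ by bilinearity. Iterating it gives (B2).

For $g=h$, the right side of (B1) equals $S_p(g,g)+\epsilon D_p(g)$. Iterating in this form gives (B3) and, since $S_0(g,h)=M_0(g)M_0(h)$, also (B4).

For (B5), subtract (B2) at $(f,f)$ from (B2) at $(1,f^2)$, and use $Q_{t,p}1\cdot Q_{t,p}(f^2)\ge(Q_{t,p}f)^2$. Taking $q=0$ in (B2) and (B5) gives (B6). ∎

The last result is a quantitative form of the converse to Schur's test. Constructing a test function by a Neumann series is classical; compare Gagliardo (1965).

**Proposition B.2 (A dominating weight).** *Let $\eta$ be a probability measure and $\rho$ a finite measure with $\alpha\eta\le\rho\ll\eta$, where $\alpha>0$. Let $\xi$ be a random measure with mean $\eta$ such that*
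$$\mathbb E\{\xi(g)^2\}\le\rho(g^2)-\alpha\,\mathrm{Var}_\eta(g)\qquad\text{for all }g\in L^2(\rho).$$
*Then there is a finite function $u\ge0$ with $\eta(u)=1$ and $\alpha\,\mathrm{Var}_\eta(u)\le\rho(1)-1$, such that $\mathbb E\{\xi(u)\xi(h)\}\le\rho(uh)$ for all $h\ge0$.*

*Proof.* Define an operator $W$ on $L^2(\rho)$ by $\rho(g\cdot Wh)=\mathbb E\{\xi(g)\xi(h)\}$. It is self-adjoint, satisfies $0\le W\le I$, and maps non-negative functions to non-negative functions. The density $w=\mathrm d\eta/\mathrm d\rho$ is bounded. For $0<\lambda<1$, put
$$u_\lambda=c_\lambda\sum_{j\ge0}\lambda^jW^jw\ \ge0,$$
with $c_\lambda>0$ chosen so that $\eta(u_\lambda)=1$.

Consider the inner product $[g,h]=\rho(gh)-\lambda\,\mathbb E\{\xi(g)\xi(h)\}$. Since $(I-\lambda W)u_\lambda=c_\lambda w$,
$$[h,u_\lambda]=c_\lambda\,\eta(h)\qquad\text{for all }h\in L^2(\rho).\tag{16}$$
Thus $[u_\lambda,u_\lambda]=[1,u_\lambda]=c_\lambda$, and Cauchy–Schwarz gives $c_\lambda\le[1,1]\le\rho(1)-\lambda$. By the hypothesis,
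$$\alpha\,\mathrm{Var}_\eta(u_\lambda)\le[u_\lambda,u_\lambda]\le\rho(1)-\lambda.$$

The family $(u_\lambda)$ is therefore bounded in $L^2(\eta)$. Choose $\lambda_j\uparrow1$ along which it converges weakly to some $u$. By Mazur's lemma, there are convex combinations $v_j$ of $\{u_{\lambda_i}:i\ge j\}$ with $\|v_j-u\|_{L^2(\eta)}\le2^{-j}$. Then $v_j\to u$ almost everywhere, and we may take $u$ finite and non-negative. Also $\eta(u)=1$, and convexity of the variance gives $\alpha\,\mathrm{Var}_\eta(u)\le\rho(1)-1$.

By (16), for bounded $h\ge0$,
$$\lambda_j\,\mathbb E\{\xi(v_j)\xi(h)\}\le\rho(v_jh).$$
Suppose first that $h$ is supported on $\{\sup_jv_j\le k\}$ for some finite $k$. The measure $E\mapsto\mathbb E\{\xi(E)\xi(h)\}$ is absolutely continuous with respect to $\eta$. Fatou's lemma on the left and dominated convergence on the right therefore give $\mathbb E\{\xi(u)\xi(h)\}\le\rho(uh)$. Since $\sup_jv_j<\infty$ almost everywhere, monotone convergence extends this to all $h\ge0$. ∎
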